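# Global stabilization with arbitrary local behavior, and globally inverse optimal controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies global asymptotic stabilization with prescribed local behavior for $C^1$ systems whose linearization $(A,B)$ is stabilizable. We prove that if the problem is solvable for one stabilizing gain, then it is solvable for all of them, by a smooth static feedback which is linear near the origin. We characterize this property by a local convexity condition on a Lyapunov function. For input-affine systems with this property, every nondegenerate $C^2$ local solution of the Hamilton–Jacobi–Bellman equation agrees near the origin with a global value function. The input weight is kept, and the state cost is increased only away from the origin. The property holds if some global stabilizer is $C^1$ near the origin and leaves at most $\operatorname{rank}B$ eigenvalues on the imaginary axis, provided their number is not 4 or 5. Removing these two exceptions is equivalent to the smooth four-dimensional Schoenflies and Poincaré conjectures, respectively.

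## 1 Introduction

Backstepping, forwarding and passivity provide globally stabilizing feedbacks for many nonlinear systems [1]. They give little direct control over performance near the equilibrium. Linear quadratic (LQ) design does, but its guarantees are local. One would therefore like a global stabilizer whose local behavior has been chosen beforehand.

Such feedbacks have been constructed for strict feedback systems [2], feedforward systems [3] and feedback linearizable systems [4]. For general systems, a local and a global controller can be united by time-varying or hybrid laws [5, 6]. The general results on continuous static feedback that we know require the two designs to be compatible. Andrieu and Prieur [7] unite two control Lyapunov functions (CLFs) which decrease under a common control. Grammatico, Blanchini and Caiti [8] relate this control-sharing property to the merging of CLFs, and show that it can fail even for linear systems.

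The closest work is that of Benachour, Stein Shiromoto and Andrieu [9]. For input-affine systems, they prove that a gain $K_o$ can be prescribed if and only if there is a global CLF whose Hessian satisfies the Lyapunov inequality for $K_o$. They deduce an inverse optimality result. They obtain the required CLF from matrix inequalities or from a triangular structure.

We show here that no compatibility between the two designs is needed. Section 2 proves that solvability does not depend on the gain, for systems which need not be input affine. Section 3 treats optimality. Section 4 gives sufficient conditions which cover degenerate global stabilizers. It also shows that any continuous global stabilizer suffices once integrators are added. Section 5 shows that the two dimensions excluded in Section 4 correspond exactly to two problems of differential topology.

## 2 Stabilization with arbitrary local behavior

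Consider the system
$$\dot x=\Phi(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^p,\tag{1}$$
where $\Phi$ is $C^1$ and $\Phi(0,0)=0$. Put $A=\partial_x\Phi(0,0)$ and $B=\partial_u\Phi(0,0)$. **The pair $(A,B)$ is assumed stabilizable throughout.** A gain $K$ is *stabilizing* if $A+BK$ is Hurwitz.

A *feedback* is a continuous map $\alpha:\mathbb R^n\to\mathbb R^p$ with $\alpha(0)=0$. It is a *global stabilizer* if the origin of $\dot x=\Phi(x,\alpha(x))$ is globally asymptotically stable. Solutions need not be unique, and our statements concern all maximal forward solutions. The problem of [9] is the following.

**Stabilization with prescribed local behavior.** Given a stabilizing gain $K_o$, find a locally Lipschitz global stabilizer which is differentiable at $0$ with derivative $K_o$.

We call $V$ a *quasiconvex Lyapunov function* for a feedback if it is Lipschitz on a closed ball centered at $0$ and, on this ball:

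- $V$ is positive definite and has no interior local minimum other than $0$;
- the sets $\{V\le s\}$ are convex for all small $s$;
- $V$ is nonincreasing along closed-loop solutions.

Any $C^1$ strict Lyapunov function with convex small sublevel sets qualifies. So does any $C^2$ weak Lyapunov function with positive definite Hessian at $0$.

For an input-affine system
$$\dot x=a(x)+b(x)u,\tag{2}$$
a *CLF* is a $C^1$, proper, positive definite function $V$ such that
$$x\ne0,\quad L_bV(x)=0\quad\Longrightarrow\quad L_aV(x)<0.\tag{3}$$
It has the *small control property* if, for each $\varepsilon>0$ and all sufficiently small $x\neq0$, some $|u|<\varepsilon$ gives $L_aV(x)+L_bV(x)u<0$.

We use two classical theorems.

- **Kurzweil** [10], see also [11]. A continuous vector field $F$ with a globally asymptotically stable origin has a $C^\infty$, proper, positive definite function $V$ with $L_FV<0$ off the origin. Under local asymptotic stability, a smooth strict Lyapunov function exists near the origin.
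- **Artstein** [12], see also [13]. A CLF with the small control property is a strict Lyapunov function for some feedback.

**Theorem 1 (Independence of the gain).** *For system (1), the following statements are equivalent.*

1. *Stabilization with prescribed local behavior is solvable for at least one stabilizing gain.*
2. *Some global stabilizer has a quasiconvex Lyapunov function.*
3. *For every stabilizing gain $K_o$, there is a $C^\infty$ global stabilizer equal to $K_ox$ near the origin.*

*For system (2), they are also equivalent to each of the following.*

4. *There is a CLF with the small control property whose small sublevel sets are convex.*
5. *Let $V_o(x)=x^\top Px+o(|x|^2)$ be any $C^2$ function near $0$, with $P>0$ and*
$$(A+BK)^\top P+P(A+BK)<0\tag{4}$$
*for some $K$. Then there is a CLF, as smooth as $V_o$, which equals $V_o$ near the origin.*

Two elementary observations will be used repeatedly. Call a feedback *weakly attracting* if every closed-loop solution meets every neighborhood of $0$.

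**(O1)** Let $\alpha$ be weakly attracting, and let the feedback $\tilde\alpha$ equal $\alpha$ outside an open neighborhood $O$ of $0$. Suppose that under $\tilde\alpha$ the origin is stable and all solutions starting in $O$ tend to $0$. Then $\tilde\alpha$ is a global stabilizer. Indeed, a maximal solution avoiding $O$ would also be a maximal solution for $\alpha$.

**(O2)** Let $x(\cdot)$ be a bounded solution. By the Arzelà–Ascoli theorem, some translates $x(t_k+\cdot)$, with $t_k\to\infty$, converge locally uniformly to a solution. If this *limit solution* tends to $0$, then $x(\cdot)$ meets every neighborhood of $0$.

The main step is the next proposition. Its feedback has the form $\alpha_\infty(z)+K(x-z)$, with the nominal state $z$ chosen by optimization. This form comes from tube model predictive control [14]. Here the radius of the tube grows as the nominal Lyapunov level falls, until the nominal state is the origin.

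**Proposition 1.** *Let $\alpha_\infty$ be a global stabilizer with a quasiconvex Lyapunov function $V$. Let $K$ be a stabilizing gain and $N$ a neighborhood of $0$. There is a global stabilizer equal to $\alpha_\infty$ outside $N$ and to $Kx$ near $0$.*

*Proof.* Choose linear coordinates in which (4) holds with $P=I$. By the mean value formula and the continuity of $\alpha_\infty$, there are $\delta,\lambda>0$ such that
$$e^\top\big[\Phi(z+e,\alpha_\infty(z)+Ke)-\Phi(z,\alpha_\infty(z))\big]\le-\lambda|e|^2,\qquad |z|,|e|\le\delta.\tag{5}$$
Shrink $\delta$ so that $\{|x|\le\delta\}$ lies in $N$ and in the interior of the domain of $V$. Let $L$ be a Lipschitz constant of $V$.

Choose $s_0>0$ so that $\Omega=\{V\le s_0\}$ lies in $\{|x|\le\delta/3\}$ and $\{V\le s\}$ is convex for $s\le s_0$. Choose $\Lambda>L$ with $r_0:=s_0/\Lambda\le\delta/3$. The ball $\{|x|\le r_0\}$ is then contained in $O=\{V<s_0\}$.

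*Step 1: the radius.* For $x\in\Omega$ and $0\le r\le r_0$, put
$$W(x,r)=\min_{|z-x|\le r}V(z).$$
This function is $L$-Lipschitz in each argument. Hence $r\mapsto W(x,r)+\Lambda r$ increases with slope at least $\Lambda-L$. It is at most $s_0$ at $r=0$ and at least $s_0$ at $r=r_0$. The equation
$$W(x,\rho(x))+\Lambda\rho(x)=s_0\tag{6}$$
therefore defines a Lipschitz function $\rho:\Omega\to[0,r_0]$. We have $\rho(x)=0$ exactly when $V(x)=s_0$, and $\rho(x)=r_0$ exactly when $|x|\le r_0$.

*Step 2: the feedback.* The function $V$ has a unique minimizer $z(x)$ on $\{|z-x|\le\rho(x)\}$. Indeed, the midpoint of two distinct minimizers would be a minimizer, by convexity of the sublevel set, and would be interior to the ball. It would thus be a local minimum of $V$, hence the origin. Both minimizers would then be $0$, a contradiction.

Uniqueness and compactness imply that $z(\cdot)$ is continuous. Define
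$$\alpha(x)=\alpha_\infty(z(x))+K(x-z(x))\quad\text{on }\Omega,\qquad \alpha=\alpha_\infty\quad\text{elsewhere}.\tag{7}$$
Where $V=s_0$ we have $z(x)=x$. So $\alpha$ is continuous and equals $\alpha_\infty$ outside $O$.

For $|x|\le r_0$ we have $z(x)=0$ and $\alpha(x)=Kx$. By (5), this ball is forward invariant and solutions in it converge exponentially.

*Step 3: the radius increases.* Let $x(\cdot)$ be a closed-loop solution with $r:=\rho(x(t))\in(0,r_0)$, and put $z=z(x(t))$. Then $V(z)=s_0-\Lambda r>0$. Thus $z$ is not a local minimum of $V$, and $|x(t)-z|=r$.

Let $\zeta$ solve $\dot\zeta=\Phi(\zeta,\alpha_\infty(\zeta))$ with $\zeta(t)=z$. By (5), the right derivative of $|x-\zeta|^2$ at $t$ is at most $-2\lambda r^2$. For $t'>t$ close to $t$, the point $\zeta(t')$ is therefore nonzero and interior to the ball of radius $r$ about $x(t')$. Since it is not a local minimum,
$$W(x(t'),r)<V(\zeta(t'))\le V(z)=s_0-\Lambda r.$$
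By (6), $\rho(x(t'))>r$. Hence $\rho$ strictly increases along solutions as long as $0<\rho<r_0$.

*Step 4: convergence.* A solution starting in $O$ stays in the compact set $\{\rho\ge\rho(x(0))\}\subset O$, and $\rho$ converges along it. On a limit solution $\rho$ is a positive constant, which must be $r_0$ by Step 3. This limit solution tends to $0$. By (O2), the original solution enters $\{|x|\le r_0\}$, and so tends to $0$. Observation (O1) concludes the proof. ∎

*Proof of Theorem 1.* $3\Rightarrow1$ is immediate.

$1\Rightarrow2$. The closed-loop field is $(A+BK_o)x+o(|x|)$, so it has a quadratic local Lyapunov function.

$2\Rightarrow3$. Proposition 1 gives a global stabilizer $\alpha$ equal to $K_ox$ for $|x|\le r_0$. Let $V_\infty$ be its Kurzweil function. The set
$$\{(x,u):x\ne0,\ DV_\infty(x)\Phi(x,u)<0\}$$
is open and contains the graph of $\alpha$ over $\mathbb R^n\setminus\{0\}$. Smooth approximation on $\mathbb R^n\setminus\{0\}$ gives a $C^\infty$ map whose graph lies in this set and which equals $K_ox$ for $0<|x|\le r_0/2$. Extended by $0$ at the origin, it is the required feedback.

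$3\Rightarrow5$. Take a global stabilizer equal to $Kx$ near $0$, with closed-loop field $F$ and Kurzweil function $V_\infty$. By (4), there is a closed ball $\mathcal B$ on which $V_o>0$ and $L_FV_o<0$ off the origin.

Fix $0<s_1<\min_{\partial\mathcal B}V_o$. Take a smooth $\varphi$ with $\varphi(s)=s$ near $0$, $\varphi'>0$ on $[0,s_1)$, and $\varphi$ constant on $[s_1,\infty)$. Extend $\varphi\circ V_o$ by this constant outside $\mathcal B$.

Choose $s_2>0$ with $\{V_\infty\le s_2\}\subset\{x\in\mathcal B:V_o<s_1\}$. Take a smooth unbounded $\psi$ which vanishes on $[0,s_2]$ and has $\psi'>0$ beyond $s_2$. Then
$$V=\varphi\circ V_o+\psi\circ V_\infty$$
is proper, positive definite and equal to $V_o$ near $0$. Both terms have nonpositive derivative along $F$, and at each $x\neq0$ at least one has negative derivative. Thus (3) holds.

$5\Rightarrow4$. Take $V_o=x^\top Px$ for any pair $(K,P)$ satisfying (4) with $P>0$. The small sublevel sets of the resulting CLF are ellipsoids, and $u=Kx$ gives the small control property.

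$4\Rightarrow2$ follows from Artstein's theorem. ∎

Theorem 1 contains [9, Theorem 1]. In that result the CLF has to be matched to $K_o$. Statements 2 and 4 do not involve $K_o$, and they allow a degenerate Hessian.

## 3 Local optimality and global inverse optimality

For system (2), consider the cost
$$J_q(x;u)=\int_0^\infty\big[q(x(t))+u(t)^\top R(x(t))u(t)\big]\,dt,$$
where $R$ is continuous with symmetric positive definite values. Minimization is over locally bounded measurable controls which steer the state asymptotically to $0$. The Hamilton–Jacobi–Bellman equation is
$$q+L_aV-\tfrac14L_bV\,R^{-1}L_bV^\top=0.\tag{8}$$

In [9, Theorem 2], a global CLF matched to the Riccati solution is assumed. Both weights are then modified, and the state cost is matched to second order. The next theorem needs no matched CLF and leaves $R$ unchanged. Its proof combines Theorem 1 with the classical rescaling of a CLF [1] and a compactness argument as in [9].

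**Theorem 2 (Exact local optimality and global inverse optimality).** *Assume that the statements of Theorem 1 hold for (2). Let $q_o$ be continuous and positive definite on $\mathbb R^n$, with $q_o(x)\ge\kappa|x|^2$ near $0$ for some $\kappa>0$. Let $V_o=x^\top Px+o(|x|^2)$, with $P>0$, be a $C^2$ solution of (8) near $0$ for $q=q_o$.*

*Then there are a continuous $q$ and a $C^2$, proper, positive definite $V$ such that:*

- *equation (8) holds on $\mathbb R^n$ with the given $R$;*
- *$q\ge q_o$ everywhere, while $q=q_o$ and $V=V_o$ near $0$;*
- *$\alpha=-\frac12R^{-1}L_bV^\top$ is a global stabilizer and minimizes $J_q$ from every initial state, with value $V$;*
- *$\alpha$ minimizes $J_{q_o}$ from every initial state near $0$.*

*Proof.* Expanding (8) at $0$ gives $q_o(x)=x^\top Qx+o(|x|^2)$, where
$$Q=-PA-A^\top P+PBR(0)^{-1}B^\top P.$$
Hence $Q>0$, and (4) holds for $K=-R(0)^{-1}B^\top P$. Theorem 1 provides a $C^2$ CLF $W$ equal to $V_o$ near $0$. Put
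$$g=\tfrac14L_bW\,R^{-1}L_bW^\top,\qquad E(x,\mu)=\mu\big(\mu g(x)-L_aW(x)\big).$$
Choose $s_0>0$ such that $g-L_aW=q_o$ on $\{W\le2s_0\}$. On this set, $E(\cdot,\mu)\ge q_o$ for every $\mu\ge1$.

For $k\ge2$, consider the compact shell $\{ks_0\le W\le(k+1)s_0\}$. The open sets $\{\mu g-L_aW>0\}$ increase with $\mu$, and by (3) they cover the shell. So one of them contains it. Consequently there is $\mu_k$ such that $E(\cdot,\mu)\ge q_o$ on the shell for all $\mu\ge\mu_k$.

Take a smooth function $\mu\ge1$ which equals $1$ on $[0,s_0]$ and is at least $\mu_k$ on $[ks_0,(k+1)s_0]$ for each $k\ge2$. Define
$$V(x)=\int_0^{W(x)}\mu(s)\,ds,\qquad q(x)=E(x,\mu(W(x))).$$
The first two assertions follow. Along any controlled trajectory, (8) gives
$$q+u^\top Ru+\dot V=(u-\alpha)^\top R(u-\alpha).$$
Taking $u=\alpha$ shows that $V$ is a strict Lyapunov function. Integrating gives $J_q\ge V$, with equality for $u=\alpha$.

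Finally, choose $s>0$ with $q=q_o$ on $\{V\le s\}$, and let $V(x)<s$. For a trajectory from $x$ which stays in this set, in particular under $\alpha$, the two costs coincide. A trajectory which leaves the set and tends to $0$ incurs a $J_{q_o}$-cost of at least $s>V(x)$ after its last visit to $\{V=s\}$. This proves the last assertion. ∎

Under the statements of Theorem 1, the theorem applies in particular in two cases.

- **LQ weights.** Given constant $Q,R>0$, let $P$ be the stabilizing Riccati solution and $V_o=x^\top Px$. Define $q_o$ near $0$ by (8) and extend it positively. Then $q=x^\top Qx+o(|x|^2)$, the input weight is $R$ on all of $\mathbb R^n$, and $D\alpha(0)$ is the LQ gain.
- **Nonlinear costs.** If $a,b,R,q_o$ are $C^\infty$ and $q_o$ is positive definite with positive definite Hessian at $0$, a local solution $V_o$ as above exists by Lukes' theorem [15]. The global stabilizer $\alpha$ then coincides near $0$ with the nonlinear optimal feedback for $J_{q_o}$.

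## 4 Sufficient conditions

### 4.1 Based on a nondegenerate Lyapunov function

**Corollary 1.** *The statements of Theorem 1 hold in each of the following cases.*

1. *A global stabilizer of (1) has a $C^2$ local weak Lyapunov function with positive definite Hessian at $0$.*
2. *System (2) has a $C^2$ CLF with the small control property and positive definite Hessian at $0$.*

*Proof.* These functions are convex near $0$. So statement 2 of Theorem 1 holds in the first case, and statement 4 in the second. ∎

Theorem 3 of [9], taken from [7], assumes a CLF with positive definite Hessian and three coupled matrix inequalities. The third inequality implies the small control property. The first two can therefore be deleted.

The small control property itself cannot be deleted. Consider the planar input-affine system
$$\dot x=M(s)x,\qquad M(s)=\begin{pmatrix}-1&2s\\2-2s&-1\end{pmatrix},\qquad s=|x|^2+|x|^2(1-|x|^2)u.$$
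Both $A=M(0)$ and $M(1)$ are Hurwitz. The control $u=|x|^{-2}$ gives $s=1$, so a quadratic Lyapunov function for $M(1)$ is a CLF.

Under any continuous feedback, however, $s=0$ at the origin and $s=1$ on the unit circle. Thus $s=1/2$ at some nonzero point of the line $x_1=x_2$, and that point is an equilibrium.

### 4.2 Based on the rank of the input matrix

We now make no convexity assumption. For a global stabilizer $\alpha_\infty$ which is $C^1$ near $0$, let $n_c$ be the number of eigenvalues of $A+BD\alpha_\infty(0)$ on the imaginary axis, counted with algebraic multiplicity. For any other global stabilizer, put $n_c=n$.

For $m\ge0$, consider the system with $m$ added integrators:
$$\dot x=\Phi(x,u),\qquad\dot\xi=v,\qquad \xi,v\in\mathbb R^m.\tag{9}$$

**Theorem 3 (Degenerate stabilizers).** *Let $\alpha_\infty$ be a global stabilizer of (1). Suppose that*
$$n_c\le d\le\operatorname{rank}B+m$$
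*for some integer $d\notin\{4,5\}$. Then the statements of Theorem 1 hold for (9).*

With $m=0$, every stabilizing gain can be prescribed by static feedback whenever $n_c\le\operatorname{rank}B$, unless both numbers belong to $\{4,5\}$.

For an arbitrary global stabilizer, one can take $m=n-\operatorname{rank}B$ if $n\ne4,5$, and $m=6-\operatorname{rank}B$ otherwise. This gives a smooth, globally stabilizing dynamic feedback with $u=K_ox$ and $\dot\xi=-\xi$ near the origin.

The proof moves the degenerate dynamics into $d$ fully actuated coordinates, and then replaces them on a disk. It uses five lemmas.

A *normal form of order $d$* consists of linear coordinates $x=(y,z)\in\mathbb R^{n-d}\times\mathbb R^d$ and a local $C^1$ diffeomorphism $(x,u)\mapsto(x,\nu)$ fixing the origin. Here $\nu=(w,\gamma)\in\mathbb R^d\times\mathbb R^{p-d}$, and the system is required to read
$$\dot y=f(y,z,\nu),\qquad\dot z=w,\qquad\partial_yf(0)\ \text{Hurwitz}.$$
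After a linear change of $y$, there are $\lambda,L>0$ such that, near the origin,
$$(y-\hat y)^\top\big[f(y,z,\nu)-f(\hat y,z,\nu)\big]\le-\lambda|y-\hat y|^2,\tag{10}$$
$$y^\top f(y,z,\nu)\le-\lambda|y|^2+L|y|(|z|+|\nu|).\tag{11}$$

**Lemma 1.** *Let $E\subset\mathbb R^n$ be a subspace with $\dim E\le d\le\operatorname{rank}B$. There is a normal form of order $d$, with a splitting $z=(z_1,z_2)$, in which $E=\{y=0,z_2=0\}$.*

*Proof.* Call a pair $(C,K)$, with $C\in\mathbb R^{d\times n}$, admissible if $CB$ is onto, $C(A+BK)=0$, and $A+BK$ is Hurwitz on $\ker C$.

Admissible pairs exist. Choose coordinates $(x_1,x_2)$ in which the range of $B$ is $\{x_1=0\}$. By the Hautus test, the subsystem $\dot x_1=A_{11}x_1+A_{12}x_2$ of the linearization is stabilized by some $x_2=K_1x_1$. The derivative of $\eta=x_2-K_1x_1$ can be assigned by linear feedback. Choose $K$ so that $\dot\eta_i=0$ for $i\le d$ and $\dot\eta_i=-\eta_i$ for $i>d$, and put $Cx=(\eta_1,\dots,\eta_d)$.

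Let $S$ be a right inverse of $CB$. For $\tilde C$ close to $C$, put
$$\tilde K=K-S(\tilde CBS)^{-1}\tilde C(A+BK).$$
Then $\tilde C(A+B\tilde K)=0$ and $\tilde K$ is close to $K$. By continuity of eigenvalues, $(\tilde C,\tilde K)$ is admissible. Maps which are injective on $E$ are dense, so we may assume $E\cap\ker C=\{0\}$.

Put $z=Cx$. Let $y$ be the projection onto $\ker C$ along a complement containing $E$. Define $w=C\Phi(x,u)$ and $\gamma=\Gamma(u-Kx)$, where the rows of $\Gamma$ complete those of $CB$ to a basis. The inverse function theorem applies to this change of input.

To first order, $\nu=0$ means $u=Kx$. Hence $\partial_yf(0)$ is the restriction of $A+BK$ to $\ker C$. A linear change of $z$ and $w$ gives the splitting. ∎

The next lemma is known; see [16, 17, 18]. We recall the argument to show where the dimension matters. Write $D^d$ for the closed unit disk.

**Lemma 2.** *Let $d\ge1$, $d\notin\{4,5\}$, and let the origin be asymptotically stable for a continuous vector field $G$ defined near $0\in\mathbb R^d$. There are arbitrarily small neighborhoods $\Delta$ of $0$, with smooth diffeomorphisms $\psi:D^d\to\Delta$, such that $\psi(0)=0$ and $G$ points strictly inward on $\partial\Delta$.*

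*Proof.* Let $\Delta$ be a small compact sublevel set of a smooth strict Lyapunov function. The negative gradient flow contracts $\Delta$ to $0$ and identifies $\Delta\setminus\{0\}$ with $\partial\Delta\times[0,\infty)$. By excision, $\partial\Delta$ has the homology of $S^{d-1}$. It is simply connected for $d\ge3$, since deleting a point then preserves the fundamental group.

For $d\le3$, the boundary is thus a sphere, and the classical smooth Schoenflies theorems show that $\Delta$ is a disk. For $d\ge6$, a compact contractible smooth $d$-manifold with simply connected boundary is diffeomorphic to $D^d$ [19, §9, Proposition A]. Composing with a diffeomorphism of $D^d$ arranges $\psi(0)=0$. ∎

Call a feedback a *cascade of order $d$* if it is weakly attracting and, in some normal form of order $d$, it reads
$$\nu=\beta(z)=(G(z),\gamma(z))$$
near the origin, where $0$ is asymptotically stable for $\dot z=G(z)$.

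**Lemma 3.** *If there is a cascade of order $d\geq1$ with $d\notin\{4,5\}$, then the statements of Theorem 1 hold.*

*Proof.* Fix $r>0$ such that the normal form and (11) are valid for $|y|,|z|,|\nu|\le r$, and the cascade reads $\beta(z)$ for $|y|,|z|\le r$. Take $0<\varepsilon<r$ with $L\varepsilon<\lambda r/4$. Choose $\Delta$ and $\psi$ from Lemma 2 so that $|z|+|\beta(z)|\le\varepsilon/2$ on $\Delta$.

Put $H=|\psi^{-1}|^2$. Let $G_0$ be the image under $\psi$ of the vector field $\zeta\mapsto-\kappa\zeta$, with $\kappa>0$ so small that $|G_0|\le\varepsilon/2$. Then
$$L_{G_0}H=-2\kappa H,\qquad DG_0(0)=-\kappa I.$$
Since $G$ points strictly inward, there is $h\in(0,1)$ with $L_GH<0$ on $\{h\le H\le1\}$.

Take continuous cutoffs $\sigma(z)$ and $\tau(y)$ with values in $[0,1]$. Require $\sigma=1$ on $\{H\le h\}$ and $\sigma=0$ on $\partial\Delta$. Require $\tau=1$ for $|y|\le r/2$ and $\tau=0$ for $|y|=r$. On $\mathcal D=\{|y|\le r\}\times\Delta$, replace the feedback by
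$$\nu=(1-\tau\sigma)\beta(z)+\tau\sigma\,(G_0(z),0).$$
The new feedback is continuous, and $|z|+|\nu|\le\varepsilon$ on $\mathcal D$.

By (11), $|y|$ decreases at a uniform rate when $|y|\ge r/4$. Also $\dot H<0$ when $H\ge h$. A solution starting in the interior of $\mathcal D$ therefore stays there, and eventually remains in $\{|y|\le r/2\}$.

From then on, $\dot z=(1-\sigma)G+\sigma G_0$, for which $H$ is a strict Lyapunov function. Hence $z\to0$ and $\nu\to0$, and (11) gives $y\to0$.

Near the origin the closed loop is $C^1$. Its Jacobian is block triangular, with Hurwitz diagonal blocks $\partial_yf(0)$ and $-\kappa I$. By (O1), the feedback is a global stabilizer. It has a quadratic local Lyapunov function, so statement 2 of Theorem 1 holds. ∎

The next proof uses two standard devices of linear control: the convex parametrization of stabilizing gains [20] and slow variation of the gain.

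**Lemma 4.** *If a global stabilizer $\alpha_\infty$ is $C^1$ near $0$ and $1\le n_c\le d\le\operatorname{rank}B$, then there is a cascade of order $d$.*

*Proof.* Let $F$ be the closed-loop field and $E$ the center subspace of $DF(0)$. By stability, all remaining eigenvalues have negative real part. Apply Lemma 1 to $E$. Near $0$, the feedback $\alpha_\infty$ reads $\nu=\beta_0(x)$, with $\beta_0$ of class $C^1$.

The center manifold theorem for $C^1$ fields [21] gives a locally invariant $C^1$ manifold $\mathcal M$ tangent to $E$. Parametrize it by
$$\iota(z_1)=(h_1(z_1),z_1,h_2(z_1)),\qquad h_i(0)=0,\quad Dh_i(0)=0.$$
Put $e=(e_1,e_2)=(y-h_1(z_1),\,z_2-h_2(z_1))$.

*Step 1: a local feedback depending only on $z$.* Write $\beta_0(\iota(z_1))=(w_1(z_1),w_2(z_1),\gamma(z_1))$, and define
$$\beta_1(z)=\big(w_1(z_1),\ w_2(z_1)-e_2,\ \gamma(z_1)\big).$$
This map is $C^1$ and agrees with $\beta_0$ on $\mathcal M$. Invariance of $\mathcal M$ gives $w_2=Dh_2\,w_1$. Under $\beta_1$ we therefore have
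$$\dot z_1=w_1(z_1),\qquad\dot e_2=-e_2.$$
The first equation is the restriction of $F$ to $\mathcal M$. So the $z$-dynamics is asymptotically stable.

*Step 2: a path from $\beta_0$ to $\beta_1$.* Below, $o(1)$ denotes a matrix tending to zero as $x\to0$. The derivative $De(x)$ depends only on $z_1$ and annihilates $F(\iota(z_1))$. Thus, under $\beta_0$,
$$\dot e=De(x)\big[F(x)-F(\iota(z_1))\big]=(\bar A+o(1))e,$$
where $\bar A$ is the Hurwitz matrix induced by $DF(0)$ on $\mathbb R^n/E$.

Since $\beta_1-\beta_0$ is $C^1$ and vanishes on $\mathcal M$, it equals $(N_1+o(1))e$ for some matrix $N_1$. Let $\bar B$ be the derivative of $(\dot y,\dot z_2)$ with respect to $\nu$ at the origin. Then $\bar A+\bar BN_1$ is block triangular with diagonal blocks $\partial_yf(0)$ and $-I$, so it is Hurwitz.

Put $N_0=0$, and choose $Y_0,Y_1>0$ satisfying
$$(\bar A+\bar BN_s)Y_s+Y_s(\bar A+\bar BN_s)^\top<0\tag{12}$$
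for $s=0,1$. For $s\in[0,1]$, define
$$Y_s=(1-s)Y_0+sY_1,\qquad N_s=sN_1Y_1Y_s^{-1},$$
$$\beta_s=(1-s)\beta_0+s\beta_1+(N_s-sN_1)e.$$
The left side of (12) is affine in $s$, so (12) holds on $[0,1]$. Every $\beta_s$ agrees with $\beta_0$ on $\mathcal M$ and gives
$$\dot e=(\bar A+\bar BN_s+o(1))e,$$
uniformly in $s$. Hence there are a ball $\mathcal B$ and constants $\lambda_1,L_1>0$ such that, on $\mathcal B$ and under each $\beta_s$,
$$e^\top Y_s^{-1}\dot e\le-\lambda_1|e|^2,\qquad|\dot x|\le L_1|x|.$$

*Step 3: slow interpolation.* Let $\Omega\subset\operatorname{int}\mathcal B$ be a sublevel set, of positive level, of a Kurzweil function for $F$. Choose $\delta>0$ with $\{|x|\le\delta\}\subset\operatorname{int}\Omega$. Let $\theta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put
$$s(x)=\theta\big(\varepsilon\log(\delta/|x|)\big),\qquad s(0)=1.$$
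Use $\nu=\beta_{s(x)}(x)$ on $\mathcal B$ and $\alpha_\infty$ elsewhere. This feedback equals $\alpha_\infty$ for $|x|\ge\delta$, so every solution enters $\Omega$ and stays there.

In $\mathcal B$ we have $|\dot s|\le\varepsilon L_1\max|\theta'|$. For small $\varepsilon>0$, it follows that
$$\frac{d}{dt}\big(e^\top Y_{s(x)}^{-1}e\big)\le-\lambda_1|e|^2.$$
Thus $e\to0$. Limit solutions lie in $\mathcal M$, where the feedback is $\alpha_\infty$, so they tend to $0$. By (O2), the feedback is weakly attracting. Near $0$ it reads $\beta_1(z)$, so it is a cascade. ∎

For a stabilizer which is only continuous, a reduced-order observer takes the place of the center manifold.

**Lemma 5.** *If (1) has a global stabilizer $\alpha_\infty$, then (9) with $m=n-\operatorname{rank}B$ has a cascade of order $n$.*

*Proof.* Take a normal form of (1) of order $\operatorname{rank}B$, and call its state coordinates $(y,\eta)$. Then $y\in\mathbb R^m$, and $\alpha_\infty$ reads $\nu=\beta_0(y,\eta)$ near $0$. With $z=(\xi,\eta)$, system (9) is in a normal form of order $n$.

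Put $e=y-\xi$. Let $\theta(x,\xi)\in[0,1]$ be a continuous cutoff, equal to $1$ near the origin and with sufficiently small support. On its support, set
$$\nu=\beta_0(y-\theta e,\eta),\qquad v=\theta f(\xi,\eta,\nu)+(1-\theta)\big(f(y,\eta,\nu)+e\big).$$
Elsewhere set $u=\alpha_\infty(x)$ and $v=\Phi^y(x,\alpha_\infty(x))+e$, where $\Phi^y$ is the $y$-component of $\Phi$. The two definitions agree where $\theta=0$.

By (10), $e^\top\dot e\le-\min(\lambda,1)|e|^2$ everywhere. For large $x$ we have $u=\alpha_\infty(x)$, so a Kurzweil function for $\alpha_\infty$ shows that $x$ is bounded. All solutions are therefore bounded, and $e\to0$.

On a limit solution, $e=0$ and $u=\alpha_\infty(x)$, so it tends to $0$. By (O2), the feedback is weakly attracting.

Near the origin, $\nu=\beta_0(z)$ and $v=f(z,\beta_0(z))$. These depend only on $z$, and the $z$-dynamics is a copy of the original closed loop. ∎

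*Proof of Theorem 3.* Appending an integrator with $\dot\xi=-\xi$ preserves global stabilization and raises the rank of the input matrix by one. It adds no eigenvalue on the imaginary axis, and it preserves statement 1 of Theorem 1.

If $\alpha_\infty$ is $C^1$ near $0$, append all $m$ integrators in this way. When $n_c=0$, statement 2 of Theorem 1 holds. Otherwise apply Lemmas 4 and 3.

In the remaining case $n\le d$. First append $d-n$ integrators. Lemma 5 then uses $n-\operatorname{rank}B$ more and gives a cascade of order $d$, to which Lemma 3 applies. We have used $d-\operatorname{rank}B\le m$ integrators. Append the others with $\dot\xi=-\xi$. ∎

## 5 Illustration in dimensions four and five

The *smooth four-dimensional Schoenflies conjecture* asserts that every smoothly embedded $S^3\subset S^4$ bounds a smooth disk on each side. The *smooth four-dimensional Poincaré conjecture* asserts that every smooth homotopy four-sphere is diffeomorphic to $S^4$.

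Kvalheim and Sontag [22] related the second conjecture to the smooth linearization of stable vector fields away from the equilibrium. Gasanov [23] related the first to linearizations preserving a center manifold. We use the same kind of gradient fields, and add an input that acts only near the origin.

**Theorem 4.** *Theorem 3 remains true with $d=4$ allowed if and only if the Schoenflies conjecture holds. It remains true with $d=5$ allowed if and only if the Poincaré conjecture holds.*

*If the conjecture corresponding to $d$ fails, then for every $n\ge d$ there is a $C^\infty$ input-affine system on $\mathbb R^n$ such that:*

- *$(A,B)$ is stabilizable and $\operatorname{rank}B=d$;*
- *$u=0$ is a global stabilizer with $n_c=d$;*
- *stabilization with prescribed local behavior is solvable for no stabilizing gain.*

*Proof.* The restriction on $d$ was used only in Lemma 2. There $\Delta$ is contractible and $\partial\Delta$ is a homotopy sphere.

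For $d=4$, Perelman's theorem gives $\partial\Delta\cong S^3$ [24], and the Schoenflies conjecture then gives $\Delta\cong D^4$. For $d=5$, the Poincaré conjecture gives $\partial\Delta\cong S^4$. A compact contractible smooth five-manifold with this boundary is a disk [19, §9, Proposition C]. Each conjecture is therefore sufficient.

For the converse we use two results.

- **Mazur** [25], in the form stated in [23, Lemma 4.1]. Each closed side of a smooth $S^3\subset S^4$, with an interior point removed, is diffeomorphic to $S^3\times[0,\infty)$.
- **Hirsch** [26, Theorem 2], as used in [22]. Every smooth homotopy four-sphere is diffeomorphic to a regular level of a smooth function on $S^5$ with exactly two critical points.

Suppose the conjecture for $d$ fails. Then there is a continuous, proper, positive definite function $U$ on $\mathbb R^d$, smooth and without critical points off $0$, such that $\Delta=\{U\le1\}$ is not diffeomorphic to $D^d$.

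For $d=4$, join Mazur's two half-cylinders along a collar, with the nonstandard side at negative heights. Place its removed point at $0$ and the other at infinity, and exponentiate the height. For $d=5$, remove the maximum point of Hirsch's function, place its minimum point at $0$, and reparametrize its values.

Let $(\chi_j)_{j\ge1}$ be a locally finite smooth partition of unity on $\mathbb R^d\setminus\{0\}$ with compact supports. Choose $\varepsilon_j>0$ with $\|\varepsilon_j\chi_j\nabla U\|_{C^j}\le2^{-j}$, and put
$$a=-\sum_j\varepsilon_j\chi_j\nabla U.$$
This field is $C^\infty$, all its derivatives vanish at $0$, and $L_aU<0$ off $0$. Take a smooth scalar function $\beta$, supported in $\operatorname{int}\Delta$, with $\beta(0)=1$. The system
$$\dot x=a(x)+\beta(x)u,\qquad u\in\mathbb R^d,$$
has $A=0$ and $B=I$, and $u=0$ is a global stabilizer.

Suppose some gain could be prescribed. Theorem 1 would give a smooth global stabilizer equal to $-x$ near $0$. Its closed-loop field points strictly inward on $\partial\Delta$, where it equals $a$. It also points strictly inward on the boundary of a small closed ball $\mathcal B\subset\operatorname{int}\Delta$.

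A strict Lyapunov function shows that no orbit remains in $\Delta\setminus\operatorname{int}\mathcal B$ for all positive or for all negative times. Every orbit through this region therefore crosses each of its two boundaries exactly once, transversally. The flow identifies the region with $\partial\mathcal B\times[0,1]$. So $\Delta$ is a ball with a collar attached, hence a disk, which is a contradiction.

For $n>d$, append the uncontrolled equation $\dot y=-y$ on $\mathbb R^{n-d}$. If some gain could be prescribed, Theorem 1 would again give a smooth global stabilizer equal to $-x$ near $0$. Its restriction to the invariant subspace $y=0$ gives the same contradiction. ∎

A disproof of the smooth four-dimensional Poincaré conjecture was announced in December 2026; see the account in [27]. We have not checked it, and no result above depends on it. If it is correct, Theorem 4 shows that in every dimension $n\ge5$, a smooth global stabilizer and a stabilizable linearization do not suffice for the static problem.

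## 6 Conclusion

For $C^1$ systems with stabilizable linearization, either every stabilizing gain can be prescribed by a global static feedback, or none can. A global stabilizer with a quasiconvex Lyapunov function characterizes the first case. For input-affine systems in this case, a nondegenerate locally optimal controller extends to a globally inverse optimal one with the same input weight.

Without convexity, we obtained a rank condition whose two exceptional dimensions are governed by four-dimensional topology. We have not settled the static problem when $n_c>\operatorname{rank}B$ and no quasiconvex Lyapunov function is available. Theorem 3 handles that case with added integrators, whose number is not claimed to be minimal.
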